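\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem*{claim}{Published Statement}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\stn}{\sum_{t=1}^n}
\newcommand{\sjp}{\sum_{j=1}^p}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Newton-Raphson for the Fundamental Frequency]{Newton-Raphson estimation of the fundamental frequency: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Fundamental frequency model; Newton-Raphson algorithm; One-step estimator; Super efficiency}
\subjclass[2020]{62J02; 62E20; 62F12}

\begin{abstract}
We re-examine a theorem of Nandi and Kundu, according to which a Newton-Raphson step with step factor $1/4$ improves the order of an estimator of the fundamental frequency and attains one quarter of the least squares variance. The theorem cannot be proved as stated, because both of its parts are false. We give a short, elementary proof of an expansion valid for every step factor. Under the original hypotheses, it yields the announced rates for step factor $1$, with the least squares variance, and a counterexample for every other step factor. The same argument proves the published conclusions, with their constants, for an update that uses the true amplitudes. When the amplitudes are unknown and the errors are Gaussian white noise, no estimator has the announced limit law on an open set of parameters.
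\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

This paper concerns the iterative estimation of $\lambda$ from the observations
\begin{equation}\label{model}
y(t)=\sjp\,[A_j\cos(j\lambda t)+B_j\sin(j\lambda t)]+e(t),\qquad t=1,\ldots,n.
\end{equation}
The integer $p$ is given. The unknown parameters are the fundamental frequency $\lambda\in(0,\pi/p)$ and the real amplitudes $A_j,B_j$, with $\rho_j^2=A_j^2+B_j^2>0$. The following condition on the errors is in force throughout.

\begin{assum}\label{ass1}
There are real numbers $a(k)$ with $\sum_{k\ge0}|a(k)|<\infty$, and i.i.d.\ random variables $\epsilon(t)$ with mean $0$ and variance $\sigma^2\in(0,\infty)$, such that
\[
e(t)=\sum_{k=0}^\infty a(k)\epsilon(t-k).
\]
\end{assum}

The large sample theory of frequency estimation was developed by Walker \cite{W} and Hannan \cite{H}. Harmonically related frequencies were treated by Quinn and Thomson \cite{QT} and by Nandi and Kundu \cite{NK03}. The Newton-Raphson (NR) method for a single frequency has been studied by Abatzoglou \cite{A} and Quinn et al.\ \cite{QMC}, among others, and Rice and Rosenblatt \cite{RR} stressed the need for a starting value with error $o(n^{-1})$. Kundu et al.\ \cite{KBNB} proposed shortening the NR step and reported an asymptotic variance below that of the least squares estimator (LSE).

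Nandi and Kundu \cite{NK19} carried this proposal over to model \eqref{model}. Their main theorem asserts that one quarter of an NR step turns an error $O_p(n^{-1-\delta})$ into $O_p(n^{-1-3\delta})$ when $\delta\le1/6$, and gives a normal limit with one quarter of the variance of the LSE when $\delta>1/6$.

Our aim was a simpler proof of that theorem. We do not prove it as stated, since it is false: a quarter step removes, to first order, only a quarter of the initial error. We prove instead a corrected theorem with the same hypotheses, the same rates and the same threshold $1/6$. The step factor becomes $1$ and the variance becomes that of the LSE, and we show that neither change can be avoided. We know of no earlier correction.

The argument in \cite{NK19} differentiates a projection matrix twice, evaluates the nine resulting matrix terms, and expands the noise in a Taylor series whose length depends on $\delta$. Here we approximate the criterion before differentiating it. One summation by parts shows that, on the scale $1/n$, the criterion and its first two derivatives are close to those of a fixed even function. Evenness accounts for the exponent $3\delta$. What remains is the classical one-step argument, see van der Vaart \cite[Section 5.7]{V}, together with Lindeberg's central limit theorem. Local analysis of the periodogram and the normal limit in Lemma \ref{lem2} below are also classical \cite{W,H}; we prove what we use.

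Section \ref{sec2} fixes the criterion and the notation. Section \ref{sec3} states the results and locates the error in \cite{NK19}, and Section \ref{sec4} concludes. All proofs are in the Appendix.

\section{Estimation of Unknown Parameters}\label{sec2}

We reserve $\lambda$ for the true frequency and write $\omega\in(0,\pi/p)$ for a trial value. Let ${\bf Y}=(y(1),\ldots,y(n))^T$, and let ${\bf X}_j$ be the $n\times2$ matrix whose row $t$ is $(\cos(j\omega t),\sin(j\omega t))$. The approximate least squares criterion used in \cite{NK19} is
\begin{equation}\label{crit}
g(\omega)=\sjp R_j(\omega),\qquad
R_j(\omega)={\bf Y}^T{\bf X}_j({\bf X}_j^T{\bf X}_j)^{-1}{\bf X}_j^T{\bf Y}.
\end{equation}
Thus $R_j$ is the squared length of the projection of ${\bf Y}$ on the columns of ${\bf X}_j$. The frequency is estimated by maximizing $g$, and the amplitudes then follow by linear regression. Put
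\[
c(j)=\Bigl|\sum_{k=0}^\infty a(k)e^{-ijk\lambda}\Bigr|^2,\quad
\beta^*=\sjp j^2\rho_j^2,\quad
\delta_G=\sjp j^2\rho_j^2c(j),\quad
v=\frac{24\sigma^2\delta_G}{{\beta^*}^2}.
\]
The LSE $\wh\lambda$ satisfies $n^{3/2}(\wh\lambda-\lambda)\dto\cN(0,v)$ under Assumption \ref{ass1}, see \cite{NK03}. We quote this only for comparison and as an example of an admissible starting value; no proof below depends on it. As usual, $\cN(0,0)$ is the point mass at zero.

\section{Modified Newton-Raphson Algorithm}\label{sec3}

For a fixed real step factor $\kappa$, define the update
\[
M_\kappa(\omega)=\omega-\kappa\,\frac{g'(\omega)}{g''(\omega)}.
\]
The starting value $\wt\lambda_0$ is any sequence of random variables such that
\begin{equation}\label{start}
\wt\lambda_0-\lambda=O_p(n^{-1-\delta}),\qquad 0<\delta\le\tfrac12.
\end{equation}
It may depend on the data in any way. We shall see that $M_\kappa(\wt\lambda_0)$ is well defined with probability tending to one, and its value on the remaining event is immaterial. In this notation, Theorem 3.1 of \cite{NK19} reads as follows.

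\begin{claim}
Under \eqref{start}, the estimator $\wt\lambda=M_{1/4}(\wt\lambda_0)$ satisfies
\begin{enumerate}
\item[(A)] $\wt\lambda-\lambda=O_p(n^{-1-3\delta})$ for $\delta\le1/6$;
\item[(B)] $n^{3/2}(\wt\lambda-\lambda)\dto\cN(0,v/4)$ for $\delta>1/6$.
\end{enumerate}
\end{claim}

Our main result describes what the update actually does.

\begin{theorem}\label{th1}
There are random variables $Z_n\dto\cN(0,v)$ such that, for every $\kappa$ and every $\wt\lambda_0$ satisfying \eqref{start},
\begin{equation}\label{main}
M_\kappa(\wt\lambda_0)-\lambda=(1-\kappa)(\wt\lambda_0-\lambda)+\kappa n^{-3/2}Z_n
+O_p\bigl(n^{-1-3\delta}+n^{-3/2-\delta}\bigr).
\end{equation}
In particular, the ordinary NR update $\wt\lambda=M_1(\wt\lambda_0)$ satisfies
\begin{enumerate}
\item[(a)] $\wt\lambda-\lambda=O_p(n^{-1-3\delta})$ for $\delta\le1/6$;
\item[(b)] $n^{3/2}(\wt\lambda-\lambda)\dto\cN(0,v)$ for $\delta>1/6$.
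\end{enumerate}
\end{theorem}

The first term on the right of \eqref{main} refutes the Published Statement, at every parameter value and for every $\delta$. Iterating the short step to convergence does not produce the variance $v/4$ either.

\begin{theorem}\label{th2}
Let $\wt\lambda_0$ be any estimator satisfying \eqref{start}, for example the LSE.
\begin{enumerate}
\item[(a)] The estimator $\wt\lambda_0^+=\wt\lambda_0+n^{-1-\delta}$ also satisfies \eqref{start}. If $\kappa\ne1$, then at least one of $M_\kappa(\wt\lambda_0)$ and $M_\kappa(\wt\lambda_0^+)$ violates {\rm(A)} when $\delta\le1/6$, and at least one violates {\rm(B)} when $\delta>1/6$. This remains so if $v/4$ in {\rm(B)} is replaced by any other constant.
\item[(b)] Let $0<\kappa\le1$. With probability tending to one, the iterates $\wt\lambda_{k+1}=M_\kappa(\wt\lambda_k)$ converge as $k\rightarrow\infty$ to a limit $\lambda^*$ that does not depend on $\kappa$. This limit satisfies $n^{3/2}(\lambda^*-\lambda)\dto\cN(0,v)$.
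\end{enumerate}
\end{theorem}

For a concrete case, take $\delta=1/6$ and start at $\wh\lambda+n^{-7/6}$. By \eqref{main}, the error after a quarter step is $(3/4+o_p(1))n^{-7/6}$, whereas (A) asserts that it is $O_p(n^{-3/2})$.

The faulty step in \cite{NK19} can be identified. Equation (19) of the arXiv version is
\[
\stn y(t)\cos(j\wt\lambda_0t)=\frac n2\bigl(A_j+O_p(n^{-\delta})\bigr),\qquad
\stn y(t)\sin(j\wt\lambda_0t)=\frac n2\bigl(B_j+O_p(n^{-\delta})\bigr).
\]
The two $O_p(n^{-\delta})$ terms are discarded in the display following equation (32) there. However, they multiply sums of order $n^2$, so their contribution to $g'(\wt\lambda_0)$ has order $n^{2-\delta}$. This is also the order of the leading term that is kept. Discarding them amounts to replacing $g'$ by the derivative of
\[
q(\omega)=2\stn y(t)\sjp\,[A_j\cos(j\omega t)+B_j\sin(j\omega t)],
\]
which involves the true amplitudes. With this replacement, the published conclusions are correct.

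\begin{theorem}\label{th3}
Under \eqref{start}, both {\rm(A)} and {\rm(B)} hold for
$\displaystyle\wt\lambda=\wt\lambda_0-\frac14\,\frac{q'(\wt\lambda_0)}{g''(\wt\lambda_0)}$.
\end{theorem}

The factor $1/4$, in the step and in the variance, is the ratio of $\int_0^1(s-\frac12)^2ds$ to $\int_0^1s^2ds$. The centering at $1/2$ is the known cost of estimating the phases; see Serra \cite{S} for a recent semiparametric treatment.

The update in Theorem \ref{th3} cannot be computed from the data alone, and the next result shows that no computable substitute exists. It is a version of Le Cam's theorem that super efficiency is confined to null sets, and we prove it by the method of Bahadur \cite{B}.

\begin{theorem}\label{th4}
Let the $e(t)$ be i.i.d.\ $\cN(0,\sigma^2)$, so that $v=24\sigma^2/\beta^*$. Let $\Theta$ be an open set of parameter values $\theta=(\lambda,A_1,B_1,\ldots,A_p,B_p)$. Suppose that estimators $T_n=T_n({\bf Y})$ satisfy $n^{3/2}(T_n-\lambda)\dto\cN(0,\tau(\theta)^2)$, with $\tau(\theta)>0$, under every $\theta\in\Theta$. Then $\tau(\theta)^2\ge v$ for Lebesgue almost every $\theta\in\Theta$.
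\end{theorem}

The sub-sampling scheme of \cite{KBNB,NK19} does work with full steps. Suppose that an estimator with $\wt\lambda_0-\lambda=O_p(n^{-1})$ is available.

\medskip
\noindent{\bf Algorithm:}
\begin{enumerate}
\item Compute $\wt\lambda_1=M_1(\wt\lambda_0)$ from the first $n_1=\lfloor n^{6/7}\rfloor$ observations. The initial error is $O_p(n_1^{-1-1/6})$, so Theorem \ref{th1}(a) gives $\wt\lambda_1-\lambda=O_p(n_1^{-3/2})=O_p(n^{-1-2/7})$.
\item Compute $\wt\lambda_2=M_1(\wt\lambda_1)$ from all $n$ observations. Since $2/7>1/6$, Theorem \ref{th1}(b) gives $n^{3/2}(\wt\lambda_2-\lambda)\dto\cN(0,v)$.
\end{enumerate}

\section{Concluding Remarks}\label{sec4}

From a starting value satisfying \eqref{start}, the ordinary NR step achieves the improvement in order announced in \cite{NK19}, and it is the only fixed step factor that does so for all such starting values. A shorter step converges to the same point and brings no reduction in the asymptotic variance of the limit.

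The Monte Carlo variances reported in \cite{NK19} lie between $v/(4n^3)$ and $v/n^3$. They concern two parameter values and a particular starting and stopping rule, and we have not repeated those experiments. Theorem \ref{th4} applies to every such rule. Our results include the single sinusoid, $p=1$, but we have not examined the proofs in \cite{KBNB} or in its extensions to other models.

\section*{Appendix}

For a function $F$ on $[-1,1]$, let $\|F\|$ be the largest of the suprema of $|F|$, $|F'|$ and $|F''|$. By the product rule, $\|F_1F_2\|\le4\|F_1\|\,\|F_2\|$. Since $0<\lambda<\pi/p$, summing a geometric series shows that
\begin{equation}\label{geom}
\{e^{im\lambda t}\}_{t\ge1}\ \text{ has bounded partial sums for each integer $m$ with }0<|m|\le2p.
\end{equation}

\begin{lemma}\label{lem1}
Let $x(1),x(2),\ldots$ be complex random variables whose partial sums satisfy $E|S_m|=O(m^\gamma)$, where $\gamma\ge0$. For fixed real $l$, put $F(u)=n^{-1}\stn x(t)e^{-ilut/n}$. Then $E\|F\|=O(n^{\gamma-1})$.
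\end{lemma}

\begin{proof}
We have $F^{(r)}(u)=n^{-1}\stn x(t)f(t/n)$ with $f(s)=(-ils)^re^{-ilus}$. A single constant $K$ bounds $|f|$ and $|f'|$ on $[0,1]$ for all $r\le2$ and $|u|\le1$. Summation by parts gives
\[
\|F\|\le\frac Kn\,|S_n|+\frac K{n^2}\sum_{m<n}|S_m|.
\]
Now take expectations.
\end{proof}

\begin{lemma}\label{lem2}
Let $h(t)=\sjp j[B_j\cos(j\lambda t)-A_j\sin(j\lambda t)]$. For real $f\in C^1[0,1]$,
\[
L_n(f):=n^{-1/2}\stn f(t/n)h(t)e(t)\dto\cN\Bigl(0,\ \frac{\sigma^2\delta_G}2\int_0^1f(s)^2ds\Bigr).
\]
\end{lemma}

\begin{proof}
Put $H(t)=\sum_{k\ge0}a(k)h(t+k)$ and $U_n=n^{-1/2}\stn f(t/n)H(t)\epsilon(t)$. Then $L_n(f)-U_n=\sum_{k\ge0}a(k)D_{n,k}$, where
\[
D_{n,k}=n^{-1/2}\stn f(t/n)\bigl[h(t)\epsilon(t-k)-h(t+k)\epsilon(t)\bigr].
\]
The $D_{n,k}$ are bounded in $L^2$, uniformly in $n$ and $k$. For fixed $k$, the coefficient of $\epsilon(t)$ in $D_{n,k}$ is $O(n^{-3/2})$ for $1\le t\le n-k$, and the other $2k$ coefficients are $O(n^{-1/2})$. Hence $D_{n,k}\rightarrow0$ in $L^2$. By dominated convergence in $k$, also $L_n(f)-U_n\rightarrow0$ in $L^2$.

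The function $H$ is a sum of sinusoids with frequencies $j\lambda$ and squared amplitudes $j^2\rho_j^2c(j)$. So $H(t)^2-\delta_G/2$ is a linear combination of the sequences in \eqref{geom}, and summation by parts gives
\begin{equation}\label{var}
\frac1n\stn f(t/n)^2H(t)^2\longrightarrow\frac{\delta_G}2\int_0^1f(s)^2ds.
\end{equation}
Thus the variance of $U_n$ has the stated limit. The weights of the i.i.d.\ variables in $U_n$ are uniformly $O(n^{-1/2})$, so Lindeberg's theorem applies. If the limit in \eqref{var} is zero, then $U_n\rightarrow0$ in $L^2$ instead.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
We first approximate the criterion. Write $\omega=\lambda+u/n$ with $|u|\le1$, put $\alpha_j=(A_j-iB_j)/2$, and define
\begin{align*}
z_j(u)&=\frac1n\stn y(t)e^{-ij\omega t}, & w_j(u)&=\frac1n\stn e(t)e^{-ij\omega t},\\
d_j(u)&=\frac1n\stn e^{-2ij\omega t}, & \phi_j(u)&=\int_0^1e^{-ijus}ds.
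\end{align*}
We claim that
\begin{equation}\label{basic}
\|w_j\|=O_p(n^{-1/2}),\qquad\|d_j\|=O(n^{-1}),\qquad\|z_j-\alpha_j\phi_j-w_j\|=O(n^{-1}).
\end{equation}
By Minkowski's inequality, $\sum_{t=1}^me(t)e^{-ij\lambda t}$ has $L^2$ norm at most $\sigma\sqrt m\sum_k|a(k)|$. So the first bound is Lemma \ref{lem1} with $\gamma=1/2$. The second is Lemma \ref{lem1} with $\gamma=0$, by \eqref{geom}. For the third, substitute
\[
y(t)-e(t)=\sum_{k=1}^p\bigl(\alpha_ke^{ik\lambda t}+\bar\alpha_ke^{-ik\lambda t}\bigr)
\]
in $z_j-w_j$. The term $\alpha_je^{ij\lambda t}$ gives a Riemann sum for $\alpha_j\phi_j$, with error $O(n^{-1})$ in the norm $\|\cdot\|$. Every other term has norm $O(n^{-1})$, again by \eqref{geom} and Lemma \ref{lem1}.

The vectors $(e^{ij\omega t})_{t\le n}$ and $(e^{-ij\omega t})_{t\le n}$ span the complex column space of ${\bf X}_j$. Their Gram matrix is $n\left(\begin{smallmatrix}1&d_j\\ \bar d_j&1\end{smallmatrix}\right)$, and their inner products with ${\bf Y}$ are $nz_j$ and $n\bar z_j$. Therefore
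\[
\frac{R_j(\omega)}n=\frac{2|z_j|^2-2\re(\bar d_jz_j^2)}{1-|d_j|^2}.
\]
Put $G_n(u)=g(\lambda+u/n)/n$. Inserting \eqref{basic} and summing over $j$, we obtain
\begin{equation}\label{approx}
\Bigl\|G_n-G-4\sjp\re\bigl(\bar\alpha_j\bar\phi_jw_j\bigr)\Bigr\|=O_p(n^{-1}),
\quad\text{and so}\quad\|G_n-G\|=O_p(n^{-1/2}),
\end{equation}
where
\[
G(u)=2\sjp|\alpha_j\phi_j(u)|^2=\frac12\sjp\rho_j^2\Bigl(\frac{\sin(ju/2)}{ju/2}\Bigr)^2.
\]
The function $G$ is smooth and even. Hence $G'(0)=0$ and $G''(u)=-b+O(u^2)$, with $b=\beta^*/12>0$.

Next we read off the slope at zero. We have $\phi_j(0)=1$, $\phi_j'(0)=-ij/2$ and $h(t)=2\re\sum_j(-ij)\bar\alpha_je^{-ij\lambda t}$. So \eqref{approx} gives
\begin{equation}\label{score}
\begin{split}
G_n'(0)&=4\sjp\re\Bigl[\bar\alpha_j\Bigl(w_j'(0)+\frac{ij}2w_j(0)\Bigr)\Bigr]+O_p(n^{-1})\\
&=\frac2n\stn\Bigl(\frac tn-\frac12\Bigr)h(t)e(t)+O_p(n^{-1})
=bn^{-1/2}Z_n+O_p(n^{-1}),
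\end{split}
\end{equation}
where $Z_n=(2/b)L_n(s-\frac12)$. By Lemma \ref{lem2}, $Z_n$ has a centered normal limit with variance $(4/b^2)\,\sigma^2\delta_G/24=v$.

Finally we take the step. Let $u_0=n(\wt\lambda_0-\lambda)=O_p(n^{-\delta})$ and $r_n=n^{-2\delta}+n^{-1/2}$. We may work on the event $|u_0|\le1$, whose probability tends to one. By \eqref{approx},
\begin{equation}\label{curv}
\sup_{|u|\le|u_0|}|G_n''(u)+b|=O_p(r_n).
\end{equation}
In particular, $g''(\wt\lambda_0)<0$ with probability tending to one. The mean value theorem, \eqref{score} and \eqref{curv} give
\[
G_n'(u_0)=-b\,(u_0-n^{-1/2}Z_n)+O_p(n^{-\delta}r_n),
\]
because $n^{-1}\le n^{-\delta}r_n$. Divide by $G_n''(u_0)=-b+O_p(r_n)$. Since $u_0-n^{-1/2}Z_n=O_p(n^{-\delta})$, the result is
\begin{equation}\label{ratio}
n\,\frac{g'(\wt\lambda_0)}{g''(\wt\lambda_0)}=\frac{G_n'(u_0)}{G_n''(u_0)}
=u_0-n^{-1/2}Z_n+O_p(n^{-\delta}r_n).
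\end{equation}
This proves \eqref{main}. For $\kappa=1$ the initial error cancels. If $\delta\le1/6$, all the remaining terms are $O_p(n^{-1-3\delta})$, which is (a). If $\delta>1/6$, the remainder is $o_p(n^{-3/2})$, which gives (b).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th2}]
(a) Apply \eqref{main} to the two starting values and subtract:
\[
M_\kappa(\wt\lambda_0^+)-M_\kappa(\wt\lambda_0)=\bigl(1-\kappa+o_p(1)\bigr)n^{-1-\delta}.
\]
This difference is not $O_p(n^{-1-3\delta})$, so the two updates cannot both satisfy (A). For $\delta<1/2$ it is not $O_p(n^{-3/2})$, so they cannot both satisfy (B). For $\delta=1/2$, if one normalized error has a centered normal limit, then the other has a normal limit with mean $\pm(1-\kappa)\ne0$.

(b) Choose $\eta\in(0,1]$ such that $|G''+b|\le b/10$ on $[-\eta,\eta]$. By \eqref{approx}, with probability tending to one,
\[
|G_n''+b|\le b/5\ \text{ on }[-\eta,\eta],\qquad|G_n'(0)|\le b\eta/5,\qquad|u_0|\le\eta/4.
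\]
On this event $G_n'$ has exactly one zero $u^*$ in $[-\eta,\eta]$, and $|u^*|\le5|G_n'(0)|/(4b)\le\eta/4$. The interval $|u-u^*|\le\eta/2$ contains $u_0$ and lies in $[-\eta,\eta]$. On this interval, one update multiplies $u-u^*$ by $1-\kappa G_n''(\xi)/G_n''(u)$ for some $\xi$ between $u$ and $u^*$. The ratio of second derivatives lies in $[2/3,3/2]$, so the multiplier lies in $[-1/2,\,1-2\kappa/3]$. The iterates therefore converge to $\lambda^*=\lambda+u^*/n$.

Since $u^*=O_p(n^{-1/2})$, the limit $\lambda^*$ satisfies \eqref{start} with $\delta=1/2$. Also $M_1(\lambda^*)=\lambda^*$ on the event above. Theorem \ref{th1}(b) now gives its limit law.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th3}]
Put $Q_n(u)=q(\lambda+u/n)/n=4\sum_j\re(\bar\alpha_jz_j(u))$. By \eqref{basic},
\[
\Bigl\|Q_n-Q-4\sjp\re(\bar\alpha_jw_j)\Bigr\|=O(n^{-1}),\qquad
Q(u)=\sjp\rho_j^2\,\frac{\sin(ju)}{ju}.
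\]
The function $Q$ is smooth and even, and $Q''(0)=-\beta^*/3=-4b$. Hence
\[
Q_n'(0)=4bn^{-1/2}Z_n^0+O(n^{-1}),\qquad\sup_{|u|\le|u_0|}|Q_n''(u)+4b|=O_p(r_n),
\]
where $Z_n^0=L_n(s)/(2b)$. The mean value theorem and \eqref{curv} give, as in \eqref{ratio},
\[
\frac{Q_n'(u_0)}{4G_n''(u_0)}=u_0-n^{-1/2}Z_n^0+O_p(n^{-\delta}r_n).
\]
Thus $\wt\lambda-\lambda=n^{-3/2}Z_n^0+O_p(n^{-1-3\delta}+n^{-3/2-\delta})$. By Lemma \ref{lem2}, $Z_n^0$ has a centered normal limit with variance $\sigma^2\delta_G/(24b^2)=v/4$. Both (A) and (B) follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th4}]
Obtain $\theta_n$ from $\theta$ by replacing $\lambda$ with $\lambda+n^{-3/2}$ and each $\alpha_j$ with $\alpha_je^{-ij/(2\sqrt n)}$. This changes the mean of $y(t)$ by $n^{-1/2}(t/n-\frac12)h(t)+O(n^{-1})$, uniformly in $t\le n$. By \eqref{var} with $H=h$, the Euclidean distance $\Delta_n$ between the two mean vectors satisfies $\Delta_n^2\rightarrow\beta^*/24=\sigma^2/v$.

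Let $\pi_n(\theta)=P_\theta(T_n>\lambda)$, so that $\pi_n\rightarrow1/2$ pointwise on $\Theta$. Fix a closed ball $C\subset\Theta$ and a slightly larger concentric closed ball $C'\subset\Theta$. The map $\theta\mapsto\theta_n$ is a translation combined with rotations. It preserves Lebesgue measure, and it sends $C$ into $C'$ for large $n$. By bounded convergence,
\[
\int_C|\pi_n(\theta_n)-\tfrac12|\,d\theta\le\int_{C'}|\pi_n(\theta)-\tfrac12|\,d\theta\longrightarrow0.
\]
Along some subsequence, therefore, $\pi_n(\theta_n)\rightarrow1/2$ for almost every $\theta\in C$.

Let $\Phi$ be the standard normal distribution function. By the Neyman-Pearson lemma, a test of $\theta$ against $\theta_n$ with size $x$ has power at most $\Phi(\Phi^{-1}(x)+\Delta_n/\sigma)$. The test that rejects when $T_n>\lambda+n^{-3/2}$ has power $\pi_n(\theta_n)$, and its size tends to $\Phi(-1/\tau(\theta))$. Passing to the limit along the subsequence gives
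\[
\frac12\le\Phi\Bigl(-\frac1{\tau(\theta)}+\frac1{\sqrt v}\Bigr),
\]
that is, $\tau(\theta)^2\ge v$, for almost every $\theta\in C$. Countably many such balls cover $\Theta$.
\end{proof}

\end{document}
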